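# Optimal multi-pass streaming ratios for concave coverage gain minus cost with a cardinality constraint on the integer lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of at most $k$ members is selected from a stream of $n$ candidate types, each listing its skills. The gain $g$ sums, over skills, a nondecreasing concave function of the number of members with that skill. The cost $c$ is nonnegative and linear. For every family of such concave functions, every fixed number $p$ of passes and every $\beta\in(0,1]$, we determine the optimal coefficient $\rho$ in the guarantee $g(x)-c(x)\ge\rho\, g(o)-\beta\, c(o)$ against all feasible teams $o$. It is the value of a variational problem in $p$ exponential random variables.

A deterministic algorithm attains $\rho-\varepsilon$ while storing $2^{\mathrm{poly}(p/\varepsilon)}k\log(2k)$ elements. We bound its passes and memory, but not its running time. Attaining $\rho+\varepsilon$ requires $\Omega(n^{1/p})$ bits, even with randomization and unlimited computation. For $\beta=1$, the coefficient is also the optimal ratio without costs, and it tends to the Poisson concavity ratio as $p$ grows. For large $k$, we also find the optimal coefficient for monotone concave DR-submodular gains given by an oracle on real vectors, against teams that use each of their types at least $B$ times.

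**Keywords:** Integer lattice; Streaming algorithm; Concave coverage; Bicriteria ratio; Space lower bound

## 1. Introduction

In team formation, an employer weighs the skills of a team against its wages. Nikolakaki et al. [12] model this as maximizing $g-c$, where $g$ is monotone submodular and $c$ is linear. The difference can be negative, so guarantees take the bicriteria form
$$g(x)-c(x)\ \ge\ \rho\, g(o)-\beta\, c(o)\qquad\text{for every feasible } o. \tag{1}$$
We call $(\rho,\beta)$ the bicriteria ratio. Sviridenko et al. [17] obtained essentially $(1-1/e,1)$ offline. In one pass under a cardinality constraint, Nikolakaki et al. [12] and Kazemi et al. [11] obtained $\rho\approx0.382$ for $\beta=1$.

Hiring several members of one type leads to the integer lattice, studied offline by Soma and Yoshida [16]. Tan [18] brought threshold streaming for $g-c$ to the lattice, with ratios expressed through parameters that depend on the output. The motivation there is that several members may hold the same skill. This raises the question of how the best streaming guarantee depends on what a repeated skill is worth.

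Suppose a skill held by $j$ members is worth $\varphi(j)$, with $\varphi$ concave. Offline and without costs, Barman et al. [2] achieve the Poisson concavity ratio $\inf_{j\ge1}\mathbb E\varphi(\mathrm{Poi}(j))/\varphi(j)$. They prove that improving it is NP-hard when $\varphi$ is sublinear.

The streaming bounds for general submodular functions do not distinguish between choices of $\varphi$. Without costs, one pass gives $1/2-\varepsilon$ [1], and Feldman et al. [7] proved this optimal for ordinary coverage. Norouzi-Fard et al. [14] obtain $1-(p/(p+1))^p-\varepsilon$ in $p$ passes. Hajiaghayi et al. [8] rule out ratios above $1-1/e-\Omega(1/p)$ with memory subquadratic in $k$ and polynomially many queries.

We answer the question for every concave $\varphi$ and every fixed number of passes, with costs. The problem is
$$\text{maximize } g(x)-c(x)\qquad\text{s.t. } x\in\mathbb N^E,\quad x\le b,\quad x(E)\le k. \tag{2}$$
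Each skill may use its own function from a family $\mathcal F$. Definition 3 assigns a number $\rho_p(\mathcal F,\beta)$ to the family. For fixed $p$, $\varepsilon$ and $\beta\in(0,1]$, we prove the following.

- **Algorithm (Theorem 1).** When elements arrive with their skill lists, $p$ passes and $2^{\mathrm{poly}(p/\varepsilon)}k\log(2k)$ stored elements give the ratio $(\rho_p(\mathcal F,\beta)-\varepsilon,\beta)$. The algorithm evaluates certain functions that do not depend on the stream, and we do not bound the time this takes.
- **Lower bound (Theorem 3).** The ratio $(\rho_p(\mathcal F,\beta)+\varepsilon,\beta)$ needs $\Omega(n^{1/p})$ bits. For $\beta=1$ this holds with zero costs, so subtracting a linear cost does not lower the optimal coefficient.
- **Values (Theorem 4).** For $\beta=1$, one pass beats $1/2$ for every single $\varphi$ with $\varphi(2)>\varphi(1)$. As $p\to\infty$, the ratio tends to the Poisson concavity ratio.
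- **Oracle gains (Theorems 2 and 3).** Let $g$ be any normalized monotone concave DR-submodular function that can be queried on real vectors. For large $k$, we find the optimal ratio against teams whose nonzero coordinates are at least $B$. For $p=\beta=1$ it is $1-(B/(B+1))^B$.

The proofs build on several earlier ideas. Lazy guessing of the scale is from [1], and branching over threshold decisions appears in Huang et al. [9]. Our potentials are multi-pass relatives of those that Devanur and Jain [6] designed for online matching with concave returns. Theorem 2 uses Patton's idea [15] of averaging the functions $t\,g(x/t)$. The lower bound hides the optimum among decoys, as in [7], and nests this construction, as in [8]. Its communication step is pointer jumping on a tree [4, 13], which was applied to set cover in [5].

Section 2 gives the definitions. Section 3 presents the algorithms and their analysis. Section 4 proves the lower bound and evaluates the ratio, and Section 5 concludes.

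## 2. Preliminaries

Let $|E|=n$ and $[N]=\{1,\dots,N\}$. We write $\chi_e$ for a unit vector, $|x|=x(E)$ for the sum of coordinates, and $\vee,\wedge$ for coordinatewise maximum and minimum. Put $f(y\mid x)=f(x+y)-f(x)$. A function is *normalized* if $f(0)=0$. The cost $c$ is nonnegative and linear, and $b(e)\in\{1,2,\dots,\infty\}$.

**Definition 1.** A function $f$ on $\mathbb N^E$, or on $\mathbb R_+^E$, is *DR-submodular* if $f(t\chi_e\mid x)\ge f(t\chi_e\mid y)$ whenever $x\le y$ and $t\chi_e$ lie in its domain.

**Definition 2.** A *curve* is a nondecreasing concave function $\varphi:\mathbb N\to\mathbb R_+$ with $\varphi(0)=0<\varphi(1)$. Let $\mathcal F$ be a nonempty family of curves. An *$\mathcal F$-coverage gain* has finitely many skills $i$, each with a curve $\varphi_i\in\mathcal F$, and is given by
$$g(x)=\sum_i\varphi_i(z_i(x)),\qquad z_i(x)=\sum_{e\text{ has skill }i}x(e).$$

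For a curve $\varphi$, put $\Phi(z)=\mathbb E\varphi(\mathrm{Poi}(z))$. The derivatives of $\Phi$ are Poisson averages of the differences of $\varphi$. Hence $\Phi$ is normalized, nondecreasing, concave and $\varphi(1)$-Lipschitz. Every curve is a nonnegative combination of the functions $\min(\cdot,t)$ with $t\in\{1,2,\dots,\infty\}$.

Let $\xi_1,\dots,\xi_p$ be independent exponential variables of mean 1. We write $\Gamma_j$ for a sum of $j$ such variables.

**Definition 3.** A *profile* is a bounded function $\ell:\mathbb R_+^p\to\mathbb N$ that is constant on the half-open grid cubes of side $2^{-j}$, for some $j$. Put
$$\ell_r(t_1,\dots,t_r)=\mathbb E\,\ell(t_1,\dots,t_r,\xi_{r+1},\dots,\xi_p),\qquad A_r=\int_0^{\xi_r}\ell_r(\xi_1,\dots,\xi_{r-1},t)\,dt .$$
Inside expectations, $\ell$ stands for $\ell(\xi_1,\dots,\xi_p)$. Define
$$\rho_p(\mathcal F,\beta)=\max_{\substack{\beta_1,\dots,\beta_p\ge0\\ \beta_1+\dots+\beta_p=\beta}}\ \inf_{\varphi\in\mathcal F,\ \ell\not\equiv0}\ \frac{\mathbb E\,\Phi\big(\sum_r\beta_rA_r\big)}{\mathbb E\,\varphi(\ell)}. \tag{3}$$

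The maximum exists by upper semicontinuity. The profile $\ell\equiv1$ shows that $\rho_p(\mathcal F,\beta)\le\beta$.

Informally, $\ell$ counts the members of the optimal team who have a given skill. The variable $\xi_r$ is the time for which that skill appears among the decoys facing pass $r$. The algorithm spends a share $\beta_r$ of its budget on those decoys and collects an amount $\beta_rA_r$ of the skill.

For an integer $B\ge1$, we also define
$$\rho_{p,B}(\beta)=\tfrac1B\,\mathbb E\min\big(\mathrm{Poi}(\beta B\,\Gamma_p/p),\,B\big). \tag{4}$$
This is a concave function of $\beta$. The mixed Poisson variable in (4) is a sum of $p$ independent geometric variables on $\mathbb N$, each of mean $\beta B/p$.

An element arrives with its name, its bound $b(e)$, its cost, and its skills with their curves. In Section 3.3 an oracle replaces the skill lists. Memory means what is carried from one arrival to the next, and the output is determined by the final memory state. Computation is unrestricted.

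## 3. Bicriteria Streaming Algorithms

Fix $p\ge1$, $\beta\in(0,1]$ and $\varepsilon\in(0,1)$. Throughout this section,
$$\delta=1/\lceil13p/\varepsilon\rceil,\qquad\theta=1-2p\delta .$$
We first reduce the problem to finding suitable potentials, and then construct them for the two models.

### 3.1. The threshold tree

In one pass we want a vector whose net value pays for the remaining marginal values of an unknown comparison vector. A fixed threshold can exhaust the budget too early or leave much of it unused. Algorithm 1 therefore tries all sequences of thresholds, changing the threshold after each small batch.

**Algorithm 1: threshold tree**

*Input:* a normalized monotone DR-submodular function $\Psi$ on $\mathbb N^E$, caps $u\in(\mathbb N\cup\{\infty\})^E$, and a scale $\Lambda>0$.

1. Put $f=\Psi-(1+\delta)c$, $\sigma=\delta\Lambda/k$ and $\mathrm{size}(d)=|d|/k+c(d)/\Lambda$. The thresholds are $\sigma,2\sigma,\dots,\delta^{-2}\sigma$.
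2. Start with a closed root whose vector is $0$.
3. Every closed node of depth less than $2\delta^{-8}$ gets one open child per threshold. Each child copies the parent's vector and resumes at the current element.
4. An open node with threshold $\tau$ and vector $d$ adds units of the current element $e$ while $d(e)<u(e)$ and $f(\chi_e\mid d)\ge\tau$. It closes as soon as the units it has added have total size at least $\delta^7$.
5. After the pass, a node has its vector $d$ and a vector $d^-$. For a closed non-root node, $d^-$ is $d$ without its last unit. Otherwise $d^-=d$.
6. Return the set $\mathcal D$ of all joins of at most $\delta^{-6}+1$ of these vectors.

**Lemma 1.** *Let $k\ge\delta^{-7}$. Let $w\in\mathbb R_+^E$ satisfy $w\le u$ and $|w|\le(1-2\delta)k$. Then some $y\in\mathcal D$ satisfies $y\le u$, $|y|\le|w|+2\delta k$, and one of the following:*

(a) $\Psi(y)-c(y)\ge\Lambda$;

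(b) $f(y)\ge\sum_e w(e)f(\chi_e\mid y)-5\delta\Lambda$.

**Proof.** All vectors in $\mathcal D$ are at most $u$. Each node adds at most $\delta^7k+1\le\delta^4k$ units.

For the analysis, we walk down the finished tree. We keep the current node's vector $d$, a vector $y\ge d$, and a residual mass $R\le w$. Initially $y=0$ and $R=w$. Let $R[y,\tau]$ be the residual mass of the coordinates with $f(\chi_e\mid y)<\tau$. At a closed node, repeat the following steps.

1. Cancel all residual mass on coordinates with $f(\chi_e\mid y)<\sigma$.
2. Let $\tau$ be the largest threshold with $R[y,\tau]\le\delta^4k$. It exists by step 1. Let $d_\tau,d_\tau^-$ be the vectors of the child with this threshold.
3. If $R[y\vee d_\tau^-,\tau]>2\delta^4k$, replace $y$ by $y\vee d_\tau^-$ and stay at the node. Call this a *stall*.
4. Otherwise move to the child. Each unit it added cancels at most one unit of residual mass, taking as much as possible from its own coordinate first. If $\tau$ is not the top threshold, it takes the rest of one full unit from coordinates with $f(\chi_e\mid y)<\tau+\sigma$. Finally replace $y$ by $y\vee d_\tau$.

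Step 4 finds enough mass, because $R[y,\tau+\sigma]>\delta^4k$ by the choice of $\tau$.

Stop early if $c(d)\ge\Lambda/\delta$, or if the path has added at least $\delta k$ units at the top threshold. Otherwise stop on reaching an open node. Every unit added below the top threshold cancels a full unit of mass. So throughout the walk,
$$|d|\le|w|+\delta k+\delta^4k\le|w|+2\delta k\le k.$$

The value $f(d)$ is at least the sum of the thresholds of the added units, and the top threshold is $\Lambda/(\delta k)$. After an early stop we therefore have $\Psi(d)-c(d)=f(d)+\delta c(d)\ge\Lambda$, and $d$ satisfies (a).

Suppose there is no early stop. Then $\mathrm{size}(d)<2/\delta$ throughout. Every closed node on the path thus has depth less than $2\delta^{-8}$, and so has children.

*Stalls.* A stall at $\tau$ moves coordinates of $w$-mass more than $\delta^4k$ from marginal at least $\tau$ to marginal below $\tau$. Marginals never increase. Hence there are at most $\delta^{-4}$ stalls per threshold and at most $\delta^{-6}$ in all. The walk therefore reaches an open node, and the final $y$ lies in $\mathcal D$.

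Each stall contributes size less than $\delta^7$ to $y-d$, so $\mathrm{size}(y-d)\le\delta$. Since now $|d|\le|w|+\delta k$ and $\Psi$ is monotone,
$$|y|\le|w|+2\delta k,\qquad f(y)\ge f(d)-2\delta\Lambda. \tag{5}$$

*Cancelled mass.* Mass cancelled in step 1 has final marginal below $\sigma$. A unit added with marginal $m\ge\tau>0$ cancels mass at most 1, and this mass has final marginal at most $m+\sigma$. So cancelled mass contributes at most $f(d)+\sigma|w|\le f(d)+\delta\Lambda$ to the sum in (b).

*Remaining mass.* For each $e$, some node on the path finished processing $e$ while still open. If it did so because the cap was reached, the $u(e)\ge w(e)$ units of $e$ cancelled all of $R(e)$. Otherwise the marginal of $e$ was below that node's threshold, at a vector dominated by that node's $d^-$.

Fix $\tau$ and consider the last move with threshold $\tau$. The test in step 3 just before that move counts every coordinate of the second kind that was finished at threshold $\tau$. These coordinates therefore have total remaining mass at most $2\delta^4k$. Summing over thresholds, the remaining mass contributes at most
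$$\delta^{-2}\cdot2\delta^4k\cdot\Lambda/(\delta k)=2\delta\Lambda.$$

The sum in (b) is thus at most $f(d)+3\delta\Lambda$, and (5) gives (b). ∎

A *potential rule* assigns to each sequence $d_1,\dots,d_{r-1}$, for $r\in[p]$, a normalized monotone DR-submodular function $\Psi_r\le g$ on $\mathbb N^E$.

**Algorithm 2: $p$ passes**

*Input:* a normalized gain $g$, a potential rule, and caps with $u_1+\dots+u_p\le b$.

1. Run steps 2 and 3 in parallel for the scales $\Lambda\in2^{\mathbb Z}$.
2. In pass 1, run Algorithm 1 with $\Psi_1$ and $u_1$.
3. In pass $r>1$, run Algorithm 1 with $\Psi_r$ and $u_r$ for every sequence $d_1,\dots,d_{r-1}$ produced at this scale.
4. Return the feasible vector of largest $g-c$ among $0$, the best unit vector, all the $d_r$, and all the sums $d_1+\dots+d_p$.

**Lemma 2.** *Let $k\ge\delta^{-7}$. Suppose $o\ge0$ and $\beta_1,\dots,\beta_p\ge0$ satisfy $\beta_ro\le u_r$ and $\sum_r\beta_r|o|\le\theta k$. Suppose that for some number $V$ and all $d_1,\dots,d_p\in\mathbb N^E$,*
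$$\sum_{r=1}^p\Big[\Psi_r(d_r)-\beta_r\sum_eo(e)\Psi_r(\chi_e\mid d_r)\Big]\le g(d_1+\dots+d_p)-V. \tag{6}$$
*Then Algorithm 2 can be run, without knowing $o$ or $V$, so that it stores $2^{\mathrm{poly}(p/\varepsilon)}k\log(2k)$ elements and its output satisfies*
$$g(x)-c(x)\ge(1-10p\delta)V-(1+\delta)\sum_r\beta_r\,c(o).$$

**Proof.** If $V\le0$, the vector $0$ suffices. Otherwise take the scale with $V\le\Lambda<2V$. Choose $d_1,\dots,d_p$ successively by Lemma 1, with $w=\beta_ro$ in pass $r$.

If (a) occurs, that $d_r$ is feasible and has $g(d_r)-c(d_r)\ge V$. Otherwise $x=\sum_rd_r$ satisfies $x\le b$ and $|x|\le\theta k+2p\delta k=k$. Summing (b) shows that the left side of (6) is at least
$$c(x)-(1+\delta)\sum_r\beta_rc(o)-5p\delta\Lambda .$$
This gives the guarantee.

Only a few scales need memory. Let $m$ be the largest value of $g(\chi_e)-c(\chi_e)$ seen so far, including the current element. Because $\Psi_r\le g$, a run with $\sigma>m$ has added nothing. It need not be started until $\sigma\le m$, and if that never happens it produces only zero vectors in all passes. A run with $\Lambda<m$ can be dropped, since the best unit vector already has value above $\Lambda$.

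The live scales thus lie in $[m,km/\delta]$. Each tree has $2^{\mathrm{poly}(1/\delta)}$ nodes and outputs, and each node holds at most $4k/\delta$ units. The memory bound follows. ∎

### 3.2. Maximizing $G-C$ for concave coverage

Take a maximizer in (3), multiply it by $\theta$, and call the result $(\beta_1,\dots,\beta_p)$. Put $\rho'=\theta\rho_p(\mathcal F,\beta)$. Since $\Phi(\theta z)\ge\theta\Phi(z)$, every quotient in (3) is at least $\rho'$ at this point.

For $\varphi\in\mathcal F$, $r\in[p+1]$ and $z,\lambda\ge0$, define
$$U_r(z,\lambda)=\inf_\ell\ \mathbb E\Big[\Phi\Big(z+\sum_{s\ge r}\beta_sA_s\Big)+\lambda\ell-\rho'\varphi(\ell)\Big]. \tag{7}$$
The infimum is over profiles that do not depend on $t_1,\dots,t_{r-1}$, including $\ell\equiv0$. For $r=p+1$ these are the constants.

We have $U_1(0,0)=0$, and $U_r$ is nondecreasing in $\lambda$. Each expectation in (7) is concave and nondecreasing in $z$, with increments at most those of $\Phi$. Hence $U_r(\cdot,\lambda)$ is either identically $-\infty$, or finite and concave with
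$$0\le U_r(z',\lambda)-U_r(z,\lambda)\le\Phi(z')-\Phi(z)\qquad(z\le z'). \tag{8}$$

**Lemma 3.** *Suppose $r\le p$ and $\psi=U_r(\cdot,\lambda)$ is finite. For $z\ge0$ and $M>0$, put $\lambda^+=\lambda+\beta_rM[\psi(z+1/M)-\psi(z)]$. Then*
$$\psi(z)\le U_{r+1}(z,\lambda^+)+\varphi(1)/M .$$
*In particular, $U_{r+1}(\cdot,\lambda^+)$ is finite.*

**Proof.** Let $\psi'$ be the right derivative. We first show that
$$\psi(z)\le U_{r+1}\big(z,\lambda+\beta_r\psi'(z)\big). \tag{9}$$
Let $\ell'$ be a profile allowed in $U_{r+1}$. Let $m=\mathbb E\ell'$, and let $J(z)$ be the expectation in (7) for $\ell'$, with index $r+1$ and the given $\lambda$.

Let $\ell''$ be any profile allowed in $U_r$, and let $h=2^{-j}$. Form the profile that equals $\ell'$ for $t_r<h$, and equals $\ell''$ shifted by $h$ in the coordinate $t_r$ for $t_r\ge h$. If $\xi_r<h$, then $A_r\le mh$. Given $\xi_r\ge h$, the variable $\xi_r-h$ is again exponential, and $A_r$ is $mh$ plus the corresponding integral for $\ell''$. Taking the infimum over $\ell''$ gives
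$$\psi(z)\le(1-e^{-h})J(z+\beta_rmh)+e^{-h}\psi(z+\beta_rmh).$$

By concavity, $\psi(z+\beta_rmh)\le\psi(z)+\beta_rmh\,\psi'(z)$. Substitute this, divide by $1-e^{-h}$, and let $h\to0$. We get $\psi(z)\le J(z)+\beta_rm\psi'(z)$. The infimum over $\ell'$ is (9).

Concavity also gives $\lambda+\beta_r\psi'(z+1/M)\le\lambda^+$. Applying (9) at $z+1/M$, we obtain
$$\psi(z)\le\psi(z+1/M)\le U_{r+1}(z+1/M,\lambda^+).$$
Inequality (8) finishes the proof. ∎

**Theorem 1.** *For every family $\mathcal F$ of curves, $p\ge1$, $\beta\in(0,1]$ and $\varepsilon\in(0,1)$, there is a deterministic $p$-pass algorithm for (2) with $\mathcal F$-coverage gains given by skill lists. It stores $2^{\mathrm{poly}(p/\varepsilon)}k\log(2k)$ elements and has bicriteria ratio $(\rho_p(\mathcal F,\beta)-\varepsilon,\beta)$. It evaluates the functions (7), and no bound on its running time is asserted.*

**Proof.** Split every unit into $M=\delta^{-7}$ parts. That is, run Algorithm 2 with gain
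$$\tilde g(y)=\sum_i\Phi_i(z_i(y)/M),$$
cost $c/M$, box $Mb$ and budget $Mk$. Use the caps $u_r(e)=\lceil\beta_rMb(e)\rceil$, taken to be infinite when $b(e)=\infty$. Their sum is at most $\theta Mb(e)+p\le Mb(e)$.

*The potentials.* For each skill $i$ define the following, where $U_r$ is built from $\varphi_i$ and the index $i$ is suppressed. Put $\zeta_r=z_i(d_1+\dots+d_r)/M$, with $\zeta_0=0$. Put $\lambda_1=0$ and
$$\psi_r=U_r(\cdot,\lambda_r),\qquad\lambda_{r+1}=\lambda_r+\beta_rM[\psi_r(\zeta_r+1/M)-\psi_r(\zeta_r)].$$
Each $\psi_r$ is finite by Lemma 3, and it depends only on $d_1,\dots,d_{r-1}$. Set
$$\Psi_r(d)=\sum_i\big[\psi_r(\zeta_{r-1}+z_i(d)/M)-\psi_r(\zeta_{r-1})\big].$$
This function is normalized, monotone and DR-submodular. It is at most $\tilde g$ by (8) and the subadditivity of $\Phi$. Evaluating it needs only the stored elements and the current one.

*Verifying (6).* Let $o$ be feasible for (2), and use the comparison vector $Mo$. Consider a skill with $z_i(o)=m$. Its contribution to the left side of (6) is $D-m\lambda_{p+1}$, where
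$$D=\sum_r[\psi_r(\zeta_r)-\psi_r(\zeta_{r-1})].$$
If $m=0$, then (8) gives $D\le\Phi(\zeta_p)$. If $m\ge1$, apply Lemma 3 to each $\psi_r(\zeta_r)$ and telescope. Then use the constant profile $m$ in $U_{p+1}$:
$$D\le\psi_{p+1}(\zeta_p)-\psi_1(0)+\frac{p\varphi(1)}M\le\Phi(\zeta_p)+m\lambda_{p+1}-\Big(\rho'-\frac pM\Big)\varphi(m).$$

Summing over skills proves (6) with $V=(\rho'-p/M)g(o)$. We have $(1+\delta)\theta\le1$ and $(1-10p\delta)(\rho'-p/M)\ge\rho_p(\mathcal F,\beta)-13p\delta$. So Lemma 2 gives an output $y$ with
$$\tilde g(y)-c(y)/M\ge(\rho_p(\mathcal F,\beta)-\varepsilon)g(o)-\beta c(o).$$

*Rounding.* Let $X$ round each coordinate of $y/M$ independently to an adjacent integer, preserving its mean. For a sum $Y$ of independent Bernoulli variables and a concave $\varphi$, we have $\mathbb E\varphi(Y)\ge\Phi(\mathbb EY)$ [2, Lemma 2.2]. Hence $\mathbb E[g(X)-c(X)]\ge\tilde g(y)-c(y)/M$.

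Now apply pipage rounding [3]. As a function of the fractional parts, this expectation is convex along $\chi_e-\chi_{e'}$ and linear along $\chi_e$. Move along pairs of fractional coordinates, without decreasing it, until at most one remains. Round that one to its better side. The resulting integer vector satisfies $x\le b$ and $|x|\le\lceil|y|/M\rceil\le k$. ∎

### 3.3. Streaming algorithm for concave $G-C$ with an oracle

We now drop the decomposition into skills. Let $g:\mathbb R_+^E\to\mathbb R_+$ be normalized, monotone, concave and DR-submodular. The algorithm may query $g$ at real vectors supported on its stored elements and the current one, including vectors with $|x|>k$. Call $o$ *$B$-thick* if each nonzero coordinate is at least $B$.

Fix a $B$-thick vector $o$. For integers $t\le B$, define
$$P_t(x)=\frac tB\,g\Big(\frac{Bx}t\Big)+\Big(1-\frac tB\Big)g(o)\quad(t\ge1),\qquad P_t(x)=g(o)\quad(t\le0).$$

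**Lemma 4.** *For all integers $t\le B$ and all $x\ge0$,*
$$P_{t-1}(x)-P_t(x)\le\frac1B\sum_eo(e)P_t(\chi_e\mid x).$$

**Proof.** Both sides vanish for $t\le0$. For $t\ge2$, concavity gives
$$g\Big(\frac{Bx+o}t\Big)\ge\frac{t-1}t\,g\Big(\frac{Bx}{t-1}\Big)+\frac1t\,g(o),$$
which says that $P_t(x+o/B)\ge P_{t-1}(x)$. For $t=1$ the same conclusion follows from monotonicity.

By DR-submodularity, $P_t(o/B\mid x)\le\sum_eP_t\big(\tfrac{o(e)}B\chi_e\mid x\big)$. Each $o(e)/B$ is zero or at least 1, so concavity bounds the term for $e$ by $\frac{o(e)}BP_t(\chi_e\mid x)$. ∎

**Theorem 2.** *Let $g$ and its oracle be as above, let $B\ge1$, and let $k\ge\lceil13p/\varepsilon\rceil^7$. A deterministic $p$-pass algorithm stores $2^{\mathrm{poly}(p/\varepsilon)}k\log(2k)$ elements and returns a feasible $x$ with*
$$g(x)-c(x)\ge(\rho_{p,B}(\beta)-\varepsilon)g(o)-\beta c(o)$$
*for every feasible $B$-thick $o$.*

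**Proof.** The function $g(x\wedge b)$ is again normalized, monotone, concave and DR-submodular. We work with it, use infinite caps, and truncate the output at $b$.

Let $K_j$ be a sum of $j$ independent geometric variables on $\mathbb N$ of mean $\gamma=\theta\beta B/p$. Put $V_j=\mathbb EP_{B-K_j}$. Then
$$V_0=g,\qquad V_p(0)=\rho_{p,B}(\theta\beta)g(o)\ge\theta\rho_{p,B}(\beta)g(o).$$
The law of $K_j$ is the mixture of the laws of $K_{j-1}$ and $K_j+1$, with weights $1/(1+\gamma)$ and $\gamma/(1+\gamma)$. Together with Lemma 4, this gives
$$V_j(x)-V_{j-1}(x)=\gamma\,\mathbb E[P_{B-K_j-1}(x)-P_{B-K_j}(x)]\le\frac{\theta\beta}p\sum_eo(e)V_j(\chi_e\mid x). \tag{10}$$

Let $x_r=d_1+\dots+d_r$ and $\Psi_r(d)=V_{p-r+1}(d\mid x_{r-1})$. The constant $g(o)$ cancels, so $\Psi_r$ does not depend on $o$. It is normalized, monotone and DR-submodular. It is at most $g$, because $\frac tBg(Bd/t)\le g(d)$ by concavity.

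Take $\beta_r=\theta\beta/p$. By (10), the $r$th term in (6) is at most $V_{p-r}(x_r)-V_{p-r+1}(x_{r-1})$. These bounds sum to $g(x_p)-V_p(0)$. Lemma 2 with $V=V_p(0)$ completes the proof. ∎

## 4. Optimality of the Bicriteria Ratio

### 4.1. The lower bound

Fix $\mathcal F,p,\beta,\varepsilon$ and write $\rho=\rho_p(\mathcal F,\beta)$. We first find one distribution of profiles that defeats every division of the budget.

**Lemma 5.** *There are a finitely supported random pair $(\varphi,\ell)$, independent of the $\xi_r$, and a number $\mu\ge0$ with the following property. Put $G=\mathbb E\varphi(\ell)$ and $F(s)=\mathbb E\Phi(\sum_rs_rA_r)$. Then $G>0$, and*
$$F(s)-\mu|s|\le(\rho+\varepsilon/2)G-\mu\beta\qquad\text{for all }s\in\mathbb R_+^p\text{ with }|s|\le1. \tag{11}$$
*For $\beta=1$ we may take $\mu=0$.*

**Proof.** At each point of the simplex $|s|=\beta$, some quotient in (3) is below $\rho+\varepsilon/2$. The quotients are continuous, so finitely many suffice by compactness. They are also concave in $s$. By the minimax theorem, some convex combination of them is at most $\rho+\varepsilon/2$ on the whole simplex.

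Choose each pair with probability proportional to its weight in this combination divided by its denominator in (3). Then $F^*(t)=\max_{|s|=t}F(s)$ satisfies $F^*(\beta)\le(\rho+\varepsilon/2)G$. The function $F^*$ is concave and nondecreasing. Take $\mu$ to be a supergradient at $\beta$ if $\beta<1$, and $\mu=0$ if $\beta=1$. ∎

Let $L$ bound the profiles in this distribution, and let $C=L\max\varphi(1)$. Let $h=2^{-j}$ be small enough that they are all constant on grid cubes of side $h$. Put $q=1-e^{-h}$, and let $T,N$ be large integers.

**The elements.** Take a tree of depth $p$. Each internal node $v$ has children $(v,i,j)$, for all *times* $i\in\{1,2,\dots\}$ and all $j\in[N]$. For each $(v,i)$, an independent uniform pointer $J(v,i)\in[N]$ designates the *true* child at time $i$. A node is *planted* if every step from the root to it goes to a true child.

Each leaf whose $p$ times are all at most $T$ carries $L$ elements. Let $o$ be the indicator vector of the elements at planted leaves, and set
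$$k=|o|=LT^p,\qquad n=kN^p,\qquad b\equiv1 .$$

**A random skill.** A skill makes the following independent choices:

- a pair $(\varphi,\ell)$ from Lemma 5;
- a uniform *birth time* $t_v\in[T]$ at each internal node $v$;
- a *mark* on each non-root node, with probability $q$.

The skill passes from $v$ to $(v,i,j)$ with *age* $a=i-t_v$ if $a\ge0$, this child is marked, and no true child of $v$ with time in $[t_v,i)$ is marked. If it passes from the root to a leaf with ages $a_1,\dots,a_p$, it is given to a uniformly random set of $\ell(ha_1,\dots,ha_p)$ of the elements at that leaf, if the leaf carries any. These sets are chosen independently.

Almost surely the skill reaches exactly one planted leaf. Its ages $a^*=(a_1^*,\dots,a_p^*)$ along this path are independent, with law $\pi(a)=q(1-q)^a$. We may therefore couple them as $a_r^*=\lfloor\xi_r/h\rfloor$.

**Lemma 6.** *Fix the pointers, and let $Z(x)$ count the members of $x$ with the random skill. Then*
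$$\mathbb E\varphi(Z(o))\ge G-\frac{Cp}{qT}.$$
*If a feasible $x$ uses no planted leaf, then $\mathbb E\varphi(Z(x))\le F(s)+Ch$ for some $s\ge0$ with $|s|=|x|/k$.*

**Proof.** At each level, the skill's planted path has time above $T$ with probability at most $\mathbb Ea_r^*/T\le1/(qT)$. If this happens at no level, then $Z(o)=\ell(ha^*)$. Since $\varphi(\ell)\le C$, the first claim follows.

For the second claim, fix $(\varphi,\ell)$ and write $Z=Z(x)$. Let $ks_r$ be the number of members of $x$ whose path first leaves the planted nodes at step $r$.

*Comparison with a Poisson variable.* Let $Y$ be a bounded $\mathbb N$-valued variable with $\Pr(Y>0)\le q$. Put $m=(h/q)\mathbb EY$. For an integer $t\ge1$, split $\mathrm{Poi}(m)$ into $t$ independent parts of mean $m/t$ and count the nonzero parts. This gives
$$\mathbb E\min(\mathrm{Poi}(m),t)\ge t(1-e^{-m/t})\ge\min(mq/h,\ tq)\ge\mathbb E\min(Y,t).$$
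The middle step uses $1-e^{-z}\ge(q/h)\min(z,h)$. Hence replacing $Y$ by $\mathrm{Poi}(m)$ cannot decrease the expectation of a nondecreasing concave function.

Condition on the births and marks at all planted nodes. These determine $a^*$. Group the members of $x$ by the first non-planted node on their path. The groups' contributions to $Z$ are conditionally independent, and each is zero unless that node is marked. Replace them one at a time by Poisson variables, and then apply Jensen's inequality:
$$\mathbb E\varphi(Z)\le\mathbb E\,\Phi\Big(\frac hq\,\mathbb E[Z\mid a^*]\Big). \tag{12}$$

*The conditional mean.* Consider a member with times $i_1,\dots,i_p$ whose first non-planted step is $r$. Given $a^*$, the births along the skill's planted path are independent and uniform. The member has the skill only if all of the following occur.

- The skill's planted path starts with the times $i_1,\dots,i_{r-1}$. This has probability at most $T^{-(r-1)}$.
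- The next birth time is $i_r-a$ for some $0\le a\le a_r^*$. Each value of $a$ has probability at most $1/T$.
- The member's node at depth $r$ is marked. This has probability $q$.
- The skill passes the remaining edges with some ages $a_{r+1},\dots,a_p$. Each choice has probability at most $\prod_{j>r}(\pi(a_j)/T)$.
- The member is chosen at the leaf. This has probability $1/L$ times the value of the profile at these ages.

Multiply these bounds and sum over the ages. The conditional probability is at most
$$\frac qk\sum_{a=0}^{a_r^*}\ell_r(ha_1^*,\dots,ha_{r-1}^*,ha)\le\frac q{kh}(A_r+hL).$$
Thus $\frac hq\mathbb E[Z\mid a^*]\le\sum_rs_rA_r+hL$. Insert this into (12), use the Lipschitz bound on $\Phi$, and average over $(\varphi,\ell)$. ∎

The next lemma is a form of the known pointer-jumping bound [4, 13]. We include a proof of the version we need.

**Lemma 7.** *For $r\in[p+1]$, let player $r$ hold an independent uniformly random table $X_r:[N]^{r-1}\to[N]$. Let $v_0$ be the empty sequence and $v_r=(v_{r-1},X_r(v_{r-1}))$. In each of $p$ rounds of a deterministic protocol, players $p+1,p,\dots,1$ write $S$ bits each on a blackboard, in this order. Then a list of $k$ values determined by the blackboard contains $X_{p+1}(v_p)$ with probability at most*
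$$k/N+p\sqrt{Q/N},\qquad Q=p(p+1)S+p\lceil\log_2N\rceil .$$

**Proof.** Let player $r\le p$ also write $X_r(v_{r-1})$ in round $r$. The transcript then has at most $Q$ bits. Let $\Pi_r$ be the transcript just before player $r$ speaks in round $r$, and let $\Pi_{p+1}$ be the whole transcript. Then $\Pi_r$ determines $v_{r-1}$.

Let $\eta_r$ be the expected total variation distance from uniform of the law of $X_r(v_{r-1})$ given $\Pi_r$. We have $\eta_1=0$. Let $\Delta(\Pi_r,v)$ be the distance from uniform of the law of $X_{r+1}(v)$ given $\Pi_r$.

The players' inputs remain independent given any prefix of the transcript. Player $r+1$ is silent between $\Pi_r$ and $\Pi_{r+1}$, so the conditional law of $X_{r+1}$ does not change there. Since $0\le\Delta\le1$,
$$\eta_{r+1}=\mathbb E\Delta(\Pi_r,v_r)\le\eta_r+\mathbb E\frac1N\sum_{j\in[N]}\Delta\big(\Pi_r,(v_{r-1},j)\big).$$
Pinsker's inequality and the independence of the table entries give
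$$\mathbb E\sum_v\Delta(\Pi_r,v)^2\le\sum_vI(X_{r+1}(v);\Pi_r)\le I(X_{r+1};\Pi_r)\le Q .$$
By Cauchy–Schwarz, $\eta_{r+1}\le\eta_r+\sqrt{Q/N}$. The list succeeds with probability at most $k/N+\eta_{p+1}$. ∎

**Theorem 3.** *Fix a family $\mathcal F$ of curves, $p\ge1$, $\beta\in(0,1]$ and $\varepsilon>0$. For arbitrarily large fixed $k$ and infinitely many $n$, every randomized $p$-pass algorithm that attains the bicriteria ratio $(\rho_p(\mathcal F,\beta)+\varepsilon,\beta)$ with probability at least $1/2$ on $\mathcal F$-coverage instances uses $\Omega(n^{1/p})$ bits. The implied constants depend on the fixed parameters. The instances have $O(\log n)$ skills and equal unit costs, which are zero when $\beta=1$.*

*The same memory bound holds for the guarantee of Theorem 2 with coefficient $\rho_{p,B}(\beta)+\varepsilon$.*

**Proof.** Draw $\nu$ independent skills, and give every element cost $\nu\mu/k$. There are at most $(n+1)^k$ feasible vectors, and one skill contributes at most $Ck$ to any of them. Fix $\eta>0$. By Hoeffding's inequality, some $\nu=O(\log n)$ ensures, with probability at least $9/10$, that every feasible $x$ has $g(x)/\nu$ within $\eta$ of its mean given the pointers.

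On this event, Lemmas 5 and 6 show that every feasible $x$ avoiding the planted leaves has
$$\frac{g(x)-c(x)}\nu\le(\rho+\varepsilon/2)G-\mu\beta+Ch+\eta .$$
The claimed guarantee against $o$ requires
$$\frac{g(x)-c(x)}\nu\ge(\rho+\varepsilon)\Big(G-\frac{Cp}{qT}-\eta\Big)-\mu\beta .$$
Choose $h$ and $\eta$ small, and then $T$ large. The two bounds become incompatible. So on this event a successful algorithm must output an element at a planted leaf.

Give each leaf an independent uniform *tag* in $[N]$. An element's name consists of its leaf address, its index in $[L]$, and this tag. The output must name elements of the stream. Present the elements in lexicographic order of their time vectors, breaking ties by address and index. Use this order in every pass.

Fix a time vector $\mathbf i\in[T]^p$. For $r\le p$, let $X_r$ consist of the pointers $J(v,i_r)$ over all nodes $v$ with times $i_1,\dots,i_{r-1}$. Let $X_{p+1}$ consist of the tags of the leaves with times $\mathbf i$. Fix all other randomness, including the algorithm's coins. The planted leaf with times $\mathbf i$ has tag $X_{p+1}(v_p)$.

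The skill list of an element with times $\mathbf i'$ depends on $X_r$, for $r\le p$, only if $\mathbf i'$ agrees with $\mathbf i$ before position $r$ and $i'_r>i_r$. So player $p+1$ can generate the stream through the time vector $\mathbf i$. The rest consists of the segments whose first difference from $\mathbf i$ is at position $p,p-1,\dots,1$, in this order. Players $p,p-1,\dots,1$ can generate these segments.

An algorithm with $S$ bits of memory thus gives a protocol as in Lemma 7. By a union bound over $\mathbf i$, it names a planted element with probability at most
$$T^p\big(k/N+p\sqrt{Q/N}\big).$$
This must be at least $2/5$. Hence $S=\Omega(N)=\Omega(n^{1/p})$.

For the last statement, use the single pair $\varphi=\min(\cdot,B)$ and $\ell\equiv B$, with $L=B$. Then $F(s)=\mathbb E\Phi(B\sum_rs_r\xi_r)$ is symmetric and concave. Its maximum on $|s|=\beta$ is therefore $B\rho_{p,B}(\beta)$, and (11) holds with $\rho=\rho_{p,B}(\beta)$. The $B$ elements at a leaf have identical skills, so merge them into one coordinate with bound $B$. Now $o$ is $B$-thick, and $g=\sum_i\min(z_i,B)$ is concave and DR-submodular on $\mathbb R_+^E$. Stored skill lists suffice to answer oracle queries, and the argument above applies unchanged. ∎

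### 4.2. Evaluating the ratio

**Lemma 8.** *Let $H$ be normalized, nondecreasing, concave and Lipschitz on $\mathbb R_+$. For all $a,t>0$ and every profile $\ell$,*
$$\mathbb EH\Big(a\sum_rA_r\Big)\ge\mathbb EH(at\,\Gamma_p)\cdot\mathbb E\min(\ell/t,1).$$

**Proof.** Put $\psi_r(z)=\mathbb EH(z+at\,\Gamma_{p-r+1})$, so that $\psi_{p+1}=H$. Integration by parts gives $\psi_r-\psi_{r+1}=at\,\psi_r'$. Let
$$\zeta_r=a\sum_{s\le r}A_s,\qquad D=\sum_r[\psi_r(\zeta_r)-\psi_r(\zeta_{r-1})],\qquad\lambda=a\sum_r\psi_r'(\zeta_r)\ge0 .$$
Telescoping gives $D=H(\zeta_p)-\psi_1(0)+t\lambda$, and concavity gives $D\le H(\zeta_p)$. Average these two relations with weights $\min(\ell/t,1)$ and $1-\min(\ell/t,1)$:
$$D\le H(\zeta_p)-\min(\ell/t,1)\,\psi_1(0)+\ell\lambda .$$

An exponential variable $\xi$ satisfies $\mathbb E\int_0^\xi f(u)\,du=\mathbb Ef(\xi)$ for every bounded measurable $f$. Apply this to $\xi_r$, conditionally on $\xi_1,\dots,\xi_{r-1}$. We get
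$$\mathbb E[\psi_r(\zeta_r)-\psi_r(\zeta_{r-1})]=a\,\mathbb E[\ell_r\,\psi_r'(\zeta_r)]=a\,\mathbb E[\ell\,\psi_r'(\zeta_r)].$$
So $\mathbb ED=\mathbb E[\ell\lambda]$, and taking expectations above proves the lemma. ∎

**Theorem 4.**

(i) *Let $\alpha=\inf_{\varphi\in\mathcal F,\,j\ge1}\Phi(j)/\varphi(j)$ be the Poisson concavity ratio of $\mathcal F$. Then*
$$\Big(1-\frac{p^pe^{-p}}{p!}\Big)\alpha\ \le\ \rho_p(\mathcal F,1)\ \le\ \alpha .$$

(ii) *For $\varphi=\min(\cdot,B)$, we have $\rho_p(\{\varphi\},\beta)=\rho_{p,B}(\beta)$. Moreover,*
$$\rho_{p,B}(1)=1-\binom{p+B}{p}\frac{p^pB^B}{(p+B)^{p+B}} .$$

(iii) *Every curve satisfies $\rho_1(\{\varphi\},1)\ge\frac12+\frac{\varphi(2)-\varphi(1)}{18\,\varphi(1)}$.*

**Proof.** (i) Constant profiles and Jensen's inequality give the upper bound. For the lower bound, use equal shares $a=1/p$ and apply Lemma 8 with $H=\min(\cdot,t)$. Since $\mathbb E\min(\Gamma_p/p,1)=1-p^pe^{-p}/p!$,
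$$\mathbb E\min\Big(\frac1p\sum_rA_r,\ t\Big)\ge\Big(1-\frac{p^pe^{-p}}{p!}\Big)\mathbb E\min(\ell,t).$$
The function $\Phi$ is a nonnegative mixture of the functions $\min(\cdot,t)$ with $t\in(0,\infty]$. So the same inequality holds with $\Phi$ on both sides. Finally, $\Phi(\ell)\ge\alpha\varphi(\ell)$.

(ii) Lemma 8 with $H=\Phi$, $t=B$ and $a=\beta/p$ gives the lower bound. The profile $\ell\equiv B$ gives the upper bound, by symmetry and concavity in the shares. For $\beta=1$, the mixed Poisson variable in (4) has probabilities
$$\pi_j=\binom{j+p-1}{j}\frac{B^jp^p}{(p+B)^{j+p}},$$
which satisfy $(j+1)\pi_{j+1}-j\pi_j=\frac p{p+B}(B-j)\pi_j$. Summing over $j<B$ yields $1-\rho_{p,B}(1)=\frac{p+B}p\pi_B$, which is the stated formula.

(iii) Write $\varphi=\sum_t\omega_t\min(\cdot,t)$, where $\omega_1=2\varphi(1)-\varphi(2)$. By (ii), for every profile the quotient of the term $t=1$ is at least $1/2$. That of each finite $t\ge2$ is at least $1-(t/(t+1))^t\ge5/9$. For $t=\infty$ it is 1, because $\mathbb EA_1=\mathbb E\ell$. The term $t=1$ accounts for at most a fraction $\omega_1/\varphi(1)$ of $\mathbb E\varphi(\ell)$. So the ratio is at least $\frac59-\frac{\omega_1}{18\varphi(1)}$, as claimed. ∎

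The factor in (i) is $1-\Theta(p^{-1/2})$. The same constant appears in Kapralov's multi-pass matching algorithm [10].

In contrast with the offline ratio, constant multiplicities do not determine (3). Take $p=\beta=1$, with $\varphi(1)=1$ and $\varphi(j)=3/2$ for $j\ge2$. Then $\Phi(z)=\frac32-\frac12(3+z)e^{-z}$. The smallest quotient of a constant profile is $16/27>0.592$, at $\ell\equiv2$. The profile equal to 1 on $[0,t)$ and to 2 afterwards has quotient
$$\frac{45+(19+6t)e^{-2t}}{72+36e^{-t}},$$
which is below $0.565$ at $t=3/4$.

## 5. Conclusions

For every family of concave skill values, every fixed number of passes and every $\beta\in(0,1]$, formula (3) gives the optimal streaming balance between gain and linear cost. Its profiles generate the hard instances, and its value functions give the algorithm's potentials. The same threshold tree yields the optimal ratio for concave DR-submodular oracle gains against $B$-thick teams, when $k$ is large.

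Two questions remain. The first is whether the memory can be made polynomial in $1/\varepsilon$, with efficiently computable potentials. The second is whether a formula like (3) holds when members have different proficiencies in a skill.
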